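# The Regret–Subsample Trade-off in Risk-Averse Infinite-Armed Bandits with a Known Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-neutral learner can compete with the best $\rho$-fraction of infinitely many arms after sampling logarithmically many of them. We show that a mean-variance learner needs polynomially many arms to reach its optimal regret, even when it knows the distribution from which the arms are drawn. We take rewards in $[0,1]$, a known horizon $T$, and a fixed quantile $\rho$ and risk tolerance. For $(\ln T)^{10}\le K\le T^{1/4}$ sampled arms, we determine the worst-case optimal quantile regret up to powers of $\ln T$. It is

$$T^{-1/2}+(K^2T)^{-1/3}\exp\Big(-2\sqrt{\tfrac{\lambda}{3}\ln\min\{K,(T/K)^{2/9}\}}\Big),\qquad \lambda=\ln\tfrac1{1-\rho}.$$

Hence regret $O(T^{-1/2})$, which is the best possible, takes $T^{1/4}e^{-\sqrt{(\lambda/2)\ln T}}$ arms, again up to powers of $\ln T$. A learner that knows only the quantile threshold cannot improve on $T^{-1/3}$ with any number of arms.

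## 1 Introduction

When a learner is judged by the variance of its rewards as well as their mean, exploration is itself a source of risk. Trying two equally good arms is costly if their means differ. Sani et al. [2] identified this effect, and Vakili and Zhao [3] showed that it forces worst-case average regret of order $T^{-1/3}$ on a fixed finite set of arms.

Gokhale, Mittal and Agarwal [1] carried the problem to infinitely many arms, with a quantile of the arm distribution (the *reservoir*) as the benchmark. Their algorithm ExpExpSS subsamples polynomially many arms and has regret $O(T^{-\alpha})$ for $\alpha<1/3$. Their algorithms NewAlgo0 and NewAlgo1 assume that the reservoir is known, and use it to compute a *margin* between good and bad arms. Their work thus offers the learner two resources: a large subsample and knowledge of the reservoir. We ask how far these can improve the guarantee, for bounded rewards, a known horizon and a fixed quantile.

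The margin alone does not help, and the exponent $1/3$ remains a barrier. With the whole reservoir known and $T^\kappa$ arms, $\kappa>0$, the optimal exponent is $\min\{(1+2\kappa)/3,\,1/2\}$. A logarithmic sample already contains a good arm, so the additional arms serve a different purpose. They supply clusters with almost equal means, within which exploration adds almost no variance.

Our main result is a lower bound for all algorithms with $K$ arms, together with an algorithm that matches it up to powers of $\ln T$. We first state the problem, then give the algorithm and the theorems, and then discuss earlier work. All proofs are in the appendices.

## 2 Notation

An arm $i$ is a distribution on $[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$. For a risk tolerance $\gamma\ge0$, its mean-variance is $MV_i=\sigma_i^2-\gamma\mu_i$. A reservoir $\nu$ is a distribution over arms. For $\rho\in(0,1)$, its margin is

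$$q=\inf\{x:\nu(MV\le x)\ge\rho\}.$$

The *gap* of arm $i$ is $g_i=MV_i-q$, and the arm is *good* if $g_i\le0$. For rewards $Z_1,\dots,Z_n$, we write

$$\hat\mu_n=\frac1n\sum_{s\le n}Z_s,\qquad \widehat{MV}_n=\frac1n\sum_{s\le n}(Z_s-\hat\mu_n)^2-\gamma\hat\mu_n .$$

Throughout, $\rho$ and $\gamma$ are fixed, $T$ is sufficiently large in terms of them, and

$$L=\ln T,\qquad \lambda=\ln\frac1{1-\rho}.$$

Positive constants $c,C$ depend only on $\rho$ and $\gamma$, and may change from line to line.

## 3 Problem Statement

The learner receives $K$ independent arms from $\nu$ and makes $T$ pulls, observing only the rewards. It need not try every arm, so this model includes algorithms that draw new arms adaptively, up to a total of $K$. As in [1], the quantile regret of an algorithm $A$ is

$$R_{\rho,T}(A)=\widehat{MV}_T(A)-q,$$

where $\widehat{MV}_T(A)$ is computed from all $T$ rewards. We study

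$$V(K,T)=\sup_\nu\ \inf_A\ E_\nu[R_{\rho,T}(A)]. \tag{3.1}$$

The algorithm may be randomised and may depend on $\nu,K,T$. A lower bound on $V$ therefore also holds when the reservoir is unknown. The function $V$ is nonincreasing in $K$.

For $L^{10}\le K\le T^{1/4}$, define

$$B=(T/K)^{2/3},\quad M=\min\{K,B^{1/3}\},\quad J=\sqrt{\frac{4\ln M}{3\lambda}},\quad \Phi=(K^2T)^{-1/3}e^{-\lambda J}. \tag{3.2}$$

In this range,

$$\Phi T=Be^{-\lambda J},\quad K^2\le B\le T/K^2,\quad M\ge L^{10},\quad e^{\lambda J}=M^{o(1)},\quad J=O(\sqrt L). \tag{3.3}$$

## 4 Proposed Algorithm

The algorithm ClusterSS first finds a list of arms whose means form a nested cluster. It then tests them from the centre outwards. Its parameters are

$$\Delta_j=\Phi e^{\lambda j},\qquad r_j=\sqrt{T\Delta_j^3}=K^{-1}e^{-3\lambda(J-j)/2},\qquad m=\lceil L/\lambda\rceil,$$

$$n_*=\lceil r_0^{-2}\rceil,\qquad M_1=Me^{-2\lambda J},\qquad w=M_1/K,\qquad \beta(n)=(3+\gamma)\sqrt{2L/n}.$$

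By Hoeffding's inequality for the first two moments, the rewards of an arm satisfy, with probability at least $1-4T^{-3}$,

$$|\hat\mu_n-\mu|\le\beta(n)\quad\text{and}\quad|\widehat{MV}_n-MV|\le\beta(n)\qquad\text{for all }n\le T. \tag{4.1}$$

An arm is *refuted* at $n$ if $\widehat{MV}_n>q+\beta(n)$. Under (4.1), a good arm is never refuted.

### 4.1 Choosing a window

This step uses only $\nu$. The *label* of an arm is $x=\hat\mu_{n_*}$ if it is not refuted at any $n\le n_*$, and is $\bot$ otherwise. A label $x\ne\bot$ is *rich* if

$$P(\text{good}\mid\text{label}=x)\ge\rho-1/L.$$

We have $\rho-4T^{-3}\le P(\text{good},\ \text{label}\neq\bot)\le P(\text{rich})+\rho-1/L$. Thus $P(\text{rich})\ge1/(2L)$.

Cover $[0,1]$ by at most $2/w$ consecutive intervals $W$ of length $w$. Let $W^+$ be the $w$-neighbourhood of $W$, and let $p_W$ be the probability of a rich label in $W$. The quantities $w+\nu(\mu\in W^+)$ sum to at most 6, so we can fix a window $W$ with

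$$p_W\ge\frac{w+\nu(\mu\in W^+)}{12L}.$$

Put $K'=\lceil M_1/(12Lp_W)\rceil$. Then

$$K'\le K,\qquad K'p_W\ge M_1/(12L),\qquad K'\nu(\mu\in W^+)\le M_1+1. \tag{4.2}$$

### 4.2 ClusterSS

Ties are broken by a fixed rule, and the algorithm halts after $T$ pulls.

> **Algorithm 1: ClusterSS**
>
> *Phase 1.*
> 1. Pull each of $K'$ arms up to $n_*$ times. Discard it as soon as it is refuted or $\operatorname{dist}(\hat\mu_n,W)>2\beta(n)$.
> 2. Keep the surviving arms that have a rich label in $W$. If fewer than $m+1$ are kept, pull any one arm until time $T$.
> 3. Choose distinct kept arms $a_0,\dots,a_m$ minimising $\max_j|x_{a_j}-x_{a_0}|/r_j$.
>
> *Phase 2.* For $j=0,1,\dots,m$:
>
> 4. Run *trial $j$*: pull $a_j$ in pairs $(Z,Z')$, using only these new rewards, and set $Y=\frac12(Z-Z')^2-\gamma Z$. After each pair, declare failure if $a_j$ is refuted or $\sum(Y-q)\ge(1+\gamma)(j+1)\sqrt T$.
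> 5. On failure, if the longest trial so far lasted at least $\Delta_{j+1}^{-2}$ pulls, commit to the arm of that trial until time $T$.

Phase 1 takes at most $Kn_*\le T^{3/4+o(1)}$ pulls. Since $\Delta_{m+1}\ge1$, Phase 2 never runs out of candidates. We make no claim about the cost of computing the rich labels from $\nu$.

## 5 Theoretical Analysis

This section states the trade-off and its consequences.

**Theorem 1.** *Fix $\rho\in(0,1)$ and $\gamma\ge0$. For all sufficiently large $T$ and all integers $K$ with $L^{10}\le K\le T^{1/4}$,*

$$c\big(T^{-1/2}+L^{-C}\Phi\big)\ \le\ V(K,T)\ \le\ C\big(T^{-1/2}+L^{C}\Phi\big). \tag{5.1}$$

*ClusterSS attains the upper bound on every known reservoir. For $K\ge T^{1/4}$, $V(K,T)=\Theta(T^{-1/2})$.*

**Corollary 2.** *For every sufficiently large constant $C_0$, the least $K$ with $V(K,T)\le C_0T^{-1/2}$ is*

$$T^{1/4}\exp\Big(-\sqrt{\tfrac\lambda2\ln T}+O(\ln\ln T)\Big).$$

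The next statement shows that the margin cannot replace the reservoir.

**Proposition 3.** *Fix $\rho\in(0,1)$ and $\gamma\ge0$. For every large $T$ there are $\lceil1/(1-\rho)\rceil$ reservoirs with the same law of $\mu$ and the same law of $MV$, and hence the same margin, such that every algorithm has expected regret at least $cT^{-1/3}$ on one of them. This holds for any number of arms.*

The formula for $\Phi$ has the following informal explanation. Detecting a gap $\Delta$ takes $\Delta^{-2}$ pulls. Moving afterwards to an arm whose mean is $r$ away costs $r^2/(T\Delta^2)$, while staying costs $\Delta$. The worst gap therefore costs $(r^2/T)^{1/3}$, and the typical spacing $r=1/K$ gives $(K^2T)^{-1/3}$.

The learner can do better in an unusually tight cluster. Its $j$-th reserve arm is needed with probability $e^{-\lambda j}$, so for regret $\Phi$ that arm must lie within distance $r_j$. A given location has such a cluster with probability about $\prod_{j\le J}Kr_j\approx e^{-3\lambda J^2/4}$. Inspecting $k$ locations costs about $k^3/T$, so only about $M$ can be inspected. The equation $Me^{-3\lambda J^2/4}=1$ gives (3.2).

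The lower bound must handle every cluster shape and every way of returning to earlier arms. It does so with a reservoir in which most bad arms share one gap, while rare bad arms have gaps at a geometric sequence of smaller scales.

## 6 Related Works

### 6.1 Risk-Aversion

The objective, and its decomposition into a gap term and a dispersion term, are due to Sani et al. [2]. Lemma 4 below is a version of their decomposition. Vakili and Zhao [3] proved the $T^{-1/3}$ lower bound with finitely many unknown arms. Proposition 3 adapts that obstruction to reservoirs. Cassel et al. [4] treat more general criteria, also with finitely many arms.

The closest work is [1], which gives the upper bound $O(T^{-\alpha})$ for $\alpha<1/3$, and studies known reservoirs experimentally. It gives no lower bound. We know of no earlier lower bound on this regret in terms of the subsample size.

### 6.2 Infinite-Armed

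Berry et al. [5] studied risk-neutral bandits with a known reservoir, and Bayati et al. [6] studied optimal subsampling. Polynomially many arms are needed there because the benchmark is the best arm, and arms close to it are rare.

Roy Chaudhuri and Kalyanakrishnan [7] introduced quantile regret. For fixed $\rho$, they obtain risk-neutral average regret $O(\sqrt{L/T})$ from $O(L)$ arms. Theorem 1 shows that the same rate requires $T^{1/4-o(1)}$ arms under mean-variance. Russo and Van Roy [8] prove a square-root lower bound for a related discounted problem with a known prior. Our $T^{-1/2}$ lower bound is a standard argument of this kind. Our estimates for close points are birthday-problem calculations, familiar from scan statistics [9].

## 7 Conclusion

For bounded rewards, a fixed quantile and a known horizon, the exponent $1/3$ approached in [1] cannot be improved using only the margin. With the reservoir known, Theorem 1 gives the optimal improvement for every subsample size above $L^{10}$, up to powers of $L$. The hard reservoirs depend on $K$ and $T$, as is usual in worst-case bounds. We have not determined the exact powers of $L$, or the trade-off when $\rho$ shrinks with $T$.

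## A Preliminaries

Let $T_i$ be the number of pulls of arm $i$, and let $\bar\mu=\sum_iT_i\mu_i/T$. Define the gap cost and the dispersion cost by

$$G=\sum_iT_ig_i,\qquad D=\sum_iT_i(\mu_i-\bar\mu)^2=\min_y\sum_iT_i(\mu_i-y)^2 .$$

**Lemma 4.** *For every algorithm, $|T\,E[R_{\rho,T}]-E[G+D]|\le\sqrt T+1/4$. If all arms have the same mean, the bound is $1/4$.*

*Proof.* Let $X=\sum_tZ_t-T\bar\mu$. This is a sum of martingale differences, so $EX=0$ and $EX^2\le T/4$. Given that arm $i$ is pulled, $Z_t^2-\gamma Z_t$ has mean $MV_i+\mu_i^2$. Hence

$$T\,E[R_{\rho,T}]=E[G+D]-2E[\bar\mu X]-E[X^2]/T.$$

Finally, $2|E[\bar\mu X]|\le2E|X|\le\sqrt T$, and this term vanishes when $\bar\mu$ is constant. ∎

All our lower bounds use one family of arms. Put $q_0=1/6-\gamma/2$ and $u=\mu^2+\gamma\mu+q_0+g$. Let $P_{\mu,g}$ give the rewards $0,\frac12,1$ the probabilities

$$1-3\mu+2u,\qquad4(\mu-u),\qquad2u-\mu .$$

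This arm has mean $\mu$ and mean-variance $q_0+g$. At $(\mu,g)=(\frac12,0)$ all three probabilities equal $1/3$. Fix $h=h(\gamma)>0$ such that they are at least $1/4$ for $\mu\in I=[\frac12,\frac12+h]$ and $g\in[0,h]$. Bounding relative entropy by $\chi^2$ gives

$$\mathrm{KL}(P_{\mu,0}\,\|\,P_{\mu,g})\le96g^2. \tag{A.1}$$

A record of $n$ rewards is *typical* for $\theta=(\mu,g)$ if each of its three counts is within $2\sqrt{nL}$ of its expectation under $P_\theta$. For $K\le T$, Hoeffding's inequality shows that, with probability at least $1-T^{-2}$, every arm's record is typical for its true parameter at all times.

**Lemma 5.** *Let $\Theta\subseteq I\times[0,h]$ have diameter at most $d$, and let $nd^2\le L^{-3}$. If a record of length $n$ is typical for some $\theta\in\Theta$, its likelihood varies over $\Theta$ by a factor of at most $1+C/L$.*

*Proof.* The log-probabilities are Lipschitz in the parameter. So the log-likelihood ratio between $\theta$ and $\theta'\in\Theta$ has absolute value at most

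$$n\,\mathrm{KL}(P_\theta\|P_{\theta'})+Cd\sqrt{nL}\le C(nd^2+d\sqrt{nL})\le C/L.\qquad∎$$

We use this lemma with the following standard fact. Condition on the algorithm's random seed, on its history up to a stopping time, and on some function of each arm's parameter. The parameters are then still independent. Each has its conditional prior, reweighted by the likelihood of its own record. This holds because the likelihood of a history factorises over arms.

## B Proof of Theorem 1: Lower Bound

### B.1 The square-root term

Let every arm have mean $1/2$. Its gap is $0$ with probability $\rho$, and is $\Delta=(1-\rho)/(14\sqrt T)$ otherwise. Compare this with a null experiment in which the arms keep their hidden types but all emit $P_{1/2,0}$. Under the null, the expected fraction of pulls on bad types is $1-\rho$.

By (A.1), the chain rule and Pinsker's inequality, the two experiments are within total variation $\sqrt{48T}\Delta\le(1-\rho)/2$. Thus $EG\ge(1-\rho)\Delta T/2$, and Lemma 4 gives

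$$V(K,T)\ge cT^{-1/2}\qquad\text{for every }K. \tag{B.1}$$

### B.2 The hard reservoir

Let $H=\lceil J+12\lambda^{-1}\ln L\rceil=O(\sqrt L)$. For $0\le j\le H$, put

$$\delta_j=\frac BTe^{-\lambda(H-j)},\qquad s_j=\sqrt{T\delta_j^3}=K^{-1}e^{-3\lambda(H-j)/2},\qquad n_j=\lfloor L^{-3}\delta_j^{-2}\rfloor .$$

Then $\delta_0\ge c\Phi L^{-12}$. If $\delta_0<T^{-1/2}$, (B.1) already proves the lower bound. We therefore assume $\delta_0\ge T^{-1/2}$, so that

$$\tfrac12L^{-3}\delta_j^{-2}\le n_j\le T/L^3.$$

The reservoir consists of arms $P_{\mu,g}$ with $\mu$ uniform on $I$ and, independently,

$$P(g=0)=\rho,\qquad P(g=\delta_j)=L^{-2}\quad(j<H),\qquad P(g=\delta_H)=1-\rho-HL^{-2}.$$

Its margin is $q_0$, so $G\ge0$. We prove that every algorithm satisfies

$$E[G+D]\ge\frac{\delta_0T}{64L^5}-1. \tag{B.2}$$

Lemma 4 then gives $V\ge c\Phi L^{-17}-2T^{-1/2}$. Together with (B.1), this is the lower bound in (5.1).

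Since $B\ge\delta_0T$, (B.2) is immediate if $P(D\ge B)\ge1/4$. Assume from now on that $P(D<B)>3/4$.

### B.3 Few locations can be inspected

Divide $I$ into equal *cells* of width $v\in[4/K,8/K]$. A *neighbourhood* is a cell together with its adjacent cells. Each cell holds a binomial number of arm means, with expectation at most $8/h$. The probability that some cell holds more than $L$ is at most $K(8e/(hL))^L=o(1)$. Call the sample *spread* if no cell does.

An arm is *opened* when it receives its $n_\circ$-th pull, where $n_\circ=\lfloor L^{-3}v^{-2}\rfloor$. Since $\delta_H\le v$, we have $1\le n_\circ\le n_H$. Let $\tau$ be the first time that some arm has $n_H$ pulls, and call this arm $a^*$. In particular, $a^*$ is opened.

If the sample is spread and $D<B$, then two things hold.

*At most $L^2M$ arms are opened.* Suppose that $k\ge L^2B^{1/3}$ arms are opened. At most $k/4+2L\le k/2$ means lie within $kv/(8L)$ of $\bar\mu$. Hence

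$$D\ge\frac k2\,n_\circ\Big(\frac{kv}{8L}\Big)^2\ge\frac{k^3}{256L^5}\ge B,$$

a contradiction. The number opened is also at most $K$.

*The time $\tau$ occurs by time $T$.* Otherwise the at most $4L$ arms within $v$ of $\bar\mu$ receive at most $4Ln_H\le T/2$ pulls in total. Then $D\ge v^2T/2\ge B$ by (3.3).

### B.4 No inspected location has a very tight cluster

Sort the means in a neighbourhood and consider the spacings between consecutive ones. Call the neighbourhood *tight* if, for every $j\in\{0,\dots,H\}$, more than $j$ of these spacings are smaller than $s_j$.

Condition on every arm's cell and gap, and on the history up to the $k$-th opening. Suppose that the sample is spread. Consider a neighbourhood that contains the newly opened arm and no previously opened arm. There are at most three of these.

All arms in this neighbourhood have at most $n_\circ$ pulls. Suppose that each of their records is typical for some mean in the arm's cell, with the arm's gap. This condition is determined by the conditioning. By Lemma 5, the means in the neighbourhood are then independent, with densities at most $2/v$.

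If the neighbourhood is tight, its $H+1$ smallest spacings give pairs of arms $e_0,\dots,e_H$ that form a forest, with the means in $e_j$ less than $s_j$ apart. There are at most $(9L^2)^{H+1}$ such lists. For a fixed list, integrating out the leaves one at a time bounds the probability by $\prod_j(4s_j/v)\le\prod_jKs_j$. So the conditional probability of tightness is at most

$$(9L^2)^{H+1}e^{-3\lambda H^2/4}\le L^{6H}\cdot M^{-1}L^{-9H}\le\frac1{L^3M}.$$

Here we used $H^2-J^2\ge H(H-J)\ge12\lambda^{-1}H\ln L$ and $e^{3\lambda J^2/4}=M$.

Now sum over $k\le L^2M$, and add the probability that the sample is not spread or that some record is atypical. With probability $1-o(1)$, none of the first $L^2M$ opened arms lies in a tight neighbourhood.

Let $\mathcal N$ be the neighbourhood centred on the cell of $a^*$. For $0\le j\le H$, let $A_j$ be the event that

- $\tau\le T$;
- $j$ is the least index for which $\mathcal N$ has at most $j$ spacings smaller than $s_j$;
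- at time $\tau$, each arm's record is typical for its mean and some gap in $[0,\delta_H]$.

The estimate above and Section B.3 give

$$\sum_{j=0}^HP(A_j)\ge\frac34-o(1)\ge\frac12. \tag{B.3}$$

### B.5 The chosen location is unlucky often enough

We now condition on all the means, and no longer on the gaps. The event $A_j$ is determined by the means and the history up to $\tau$.

On $A_j$, let $S$ consist of the arms at the right ends of the spacings in $\mathcal N$ that are smaller than $s_j$. Let $U$ consist of the other arms in $\mathcal N$. Then $|S|\le j$, and the means in $U$ are pairwise at least $s_j$ apart.

At time $\tau$ no arm has more than $n_H$ pulls. By Lemma 5, the gaps are conditionally independent, and each equals $\delta_H$ with probability at least $(1-\rho)(1-C/L)$. Let $E_j$ be the event that $A_j$ holds and all arms in $S$ have gap $\delta_H$. Since $j=O(\sqrt L)$,

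$$P(E_j)\ge\tfrac12e^{-\lambda j}P(A_j). \tag{B.4}$$

Let $a$ be the first arm of $U$ to receive $n_j$ pulls, if there is one. This happens at a time $\tau'\ge\tau$, because $n_j\ge n_H$. Let $E_j'$ be the event that $E_j$ holds and that either $a$ does not exist or $g_a\ge\delta_j$.

Condition on the means, the history up to $\tau'$, the gaps in $S$, and the event $g_a\le\delta_j$. If the record of $a$ is typical for some gap in $[0,\delta_j]$, Lemma 5 gives $g_a=\delta_j$ conditional probability at least $1/(2L^2)$. The probability that $g_a\le\delta_j$ and the record is not typical for any such gap is at most $T^{-2}$. All remaining outcomes in $E_j$ already belong to $E_j'$. Therefore

$$P(E_j')\ge\frac{P(E_j)-T^{-2}}{2L^2}. \tag{B.5}$$

### B.6 The cost of an unlucky location

We claim that on $E_j'$,

$$G+D\ge\frac{\delta_jT}{8L^3}. \tag{B.6}$$

Suppose not. Then the following three statements hold.

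1. Since $a^*$ has at least $n_H$ pulls, $(\mu_{a^*}-\bar\mu)^2\le D/n_H\le T\delta_H^3/4=1/(4K^2)$.
2. Arms with $|\mu_i-\bar\mu|\ge s_j/2$ receive at most $4D/s_j^2\le1/(2L^3\delta_j^2)\le T/4$ pulls.
3. Arms with $g_i\ge\delta_j$ receive at most $G/\delta_j\le T/4$ pulls.

So at least $T/2$ pulls go to arms with $|\mu_i-\bar\mu|<s_j/2$ and $g_i<\delta_j$. By the first statement, these arms are within $1/K$ of $\mu_{a^*}$ and hence lie in $\mathcal N$. Their gaps exclude them from $S$. Since the means in $U$ are $s_j$-separated, there is exactly one such arm, say $b$.

As $T_b\ge T/2\ge n_j$, the arm $a$ exists. It differs from $b$, because $g_a\ge\delta_j$. Two arms at distance at least $s_j$ thus have at least $n_j$ pulls each, and

$$D\ge\frac{n_js_j^2}2\ge\frac{\delta_jT}{4L^3}.$$

This contradiction proves (B.6).

Finally, $\delta_je^{-\lambda j}=\delta_0$ and the events $E_j'$ are disjoint. By (B.3)–(B.6),

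$$E[G+D]\ge\sum_{j=0}^H\frac{\delta_jT}{16L^5}\Big(\frac12e^{-\lambda j}P(A_j)-T^{-2}\Big)\ge\frac{\delta_0T}{64L^5}-1.$$

This is (B.2). ∎

## C Proof of Theorem 1: Upper Bound

Give each arm one reward stream for each phase. Define all $K'$ labels from the Phase 1 streams, including the labels of arms that are discarded early.

With probability at least $1-T^{-2}$, all streams satisfy (4.1). In that case $|\hat\mu_n-\hat\mu_{n_*}|\le2\beta(n)$ for $n\le n_*$. So the kept arms are exactly the *eligible* arms, meaning those with a rich label in $W$. We analyse the list $a_0,\dots,a_m$ formed from the eligible arms, which is a function of the labels alone.

### C.1 A nested cluster exists

**Lemma 6.** *With probability at least $1-T^{-2}$, the list exists and satisfies $|x_{a_j}-x_{a_0}|\le L^Cr_j$ for all $j\le m$.*

*Proof.* Given which arms are eligible, their labels are independent with a common law on $W$. Represent them as images of independent uniform variables under the quantile function of that law.

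Split $[0,1]$ into $b=\lfloor M_1/L^3\rfloor$ equal blocks. By (4.2), each block receives a binomial number of these variables, with mean at least $L^2/12$. Except with probability $be^{-cL^2}$, every block receives at least $m+1$. Condition on the assignment of arms to blocks.

At least $b/2$ blocks map into intervals of length $\ell=2w/b\le4L^3/K$. Take one such block, and let $Q$ be the law of its labels. Repeatedly choose a closed half of the interval that carries at least half of its mass. The limit is a point $y$ with

$$Q([y-t\ell,y+t\ell])\ge t/2\qquad(0<t\le1),$$

and this mass is $1$ at $t=1$.

Put $J'=\max\{0,\lfloor J-C_1\ln L\rfloor\}$ and $t_j=\min\{1,e^{-3\lambda(J'-j)/2}\}$. Number the first $m+1$ arms of the block from $0$. Say that the block succeeds if, for each $j$, its $j$-th label is within $t_j\ell$ of $y$. Blocks succeed independently, each with probability at least

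$$p=2^{-J'}e^{-3\lambda J'(J'+1)/4}.$$

If $J'=0$, then $p=1$. Otherwise $J\ge1$ and $J'(J'+1)\le J(J-C_1\ln L)$, so

$$bp\ge\frac{1}{2L^3}\exp\Big(J\big(\tfrac34\lambda C_1\ln L-2\lambda-\ln2\big)\Big)\ge L^2$$

for a large enough constant $C_1$. Some block therefore succeeds, except with probability $e^{-L^2/2}$.

In that block, the $j$-th label differs from the zeroth by at most

$$2t_j\ell\le8L^3e^{3\lambda(J-J')/2}r_j\le L^Cr_j.$$

The minimising list does at least as well. ∎

Let $\mathcal E$ be the event that all streams satisfy (4.1) and that the conclusion of Lemma 6 holds. Then $P(\mathcal E^c)\le2T^{-2}$. On $\mathcal E$:

- **(a)** The means of $a_0,\dots,a_j$ have diameter at most $L^Cr_j$, and each lies within $C\sqrt L\,w$ of $W$. This follows from $\beta(n_*)\le C\sqrt L\,r_0$ and $r_0\le w$.
- **(b)** An arm pulled $n$ times in Phase 1, or in a trial, has gap at most $C\sqrt{L/n}$. For $n>2$ it passed a check at $n-1$ or $n-2$, and for $n\le2$ the bound is trivial.
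- **(c)** An arm pulled $n$ times in Phase 1 has $\operatorname{dist}(\mu,W)\le C\sqrt{L/n}$, for the same reason.

Let $f$ be the arm with the longest trial. We use $D\le\sum_iT_i(\mu_i-\mu_f)^2$ and bound the contributions of the two phases separately. Every cost is at most $CT$ in absolute value, so bounding a cost only on $\mathcal E$ loses $O(1)$ in expectation.

### C.2 The cost of Phase 1

By (a)–(c), an arm pulled $n$ times in Phase 1 contributes at most $C\sqrt{Ln}$ to $G$, and at most $CL(1+nw^2)$ to the bound on $D$.

If its mean is outside $W^+$, then $n\le CL/w^2$. In all cases $n\le n_*\le2K^2e^{3\lambda J}$. By (4.2), the expected total is at most

$$L^C\big(K/w+M_1\sqrt{n_*}+M_1n_*w^2\big).$$

Since $K^2\le B$ and $M^3\le B$,

$$\frac Kw\le\frac{Be^{2\lambda J}}M,\qquad M_1\sqrt{n_*}\le2MK\le\frac{2B}{\sqrt M},\qquad M_1n_*w^2\le2Be^{-3\lambda J}.$$

By (3.3), each of these is $O(\Phi T)$. Phase 1 therefore costs at most $L^C\Phi T$.

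### C.3 The cost of Phase 2

Let $F_j$ be the event that trials $0,\dots,j-1$ all fail. Given all the labels, the listed arms are independent, and each is good with probability at least $\rho-1/L$.

The variable $Y$ is unbiased for the arm's mean-variance and has variance at most $(1+\gamma)^2/4$. By Kolmogorov's maximal inequality, a good arm in position $j$ crosses the boundary in step 4 within $T/2$ pairs with probability at most $1/(8(j+1)^2)$. On $\mathcal E$ a good arm is never refuted. Hence, for $j\le m+1=O(L)$,

$$P(F_j)\le\prod_{i<j}\Big(1-\rho+\frac1L+\frac1{8(i+1)^2}\Big)+2T^{-2}\le Ce^{-\lambda j}. \tag{C.1}$$

*Gap cost during trials.* Condition on the arms and on the history at the start of trial $j$. The number of completed pairs is a bounded stopping time. By Wald's identity, its expectation times $g_{a_j}$ equals the expected final value of $\sum(Y-q)$, which is at most $C(j+1)\sqrt T$. An unpaired last pull adds $O(1)$. By (C.1), the expected gap cost of all trials is at most

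$$C\sqrt T\sum_j(j+1)e^{-\lambda j}\le C\sqrt T.$$

*Gap cost after commitment.* Commitment after trial $j$ requires $F_{j+1}$. By (b), the chosen arm has gap at most $C\sqrt L\,\Delta_{j+1}$. The expected cost is at most

$$C\sqrt L\,T\sum_{j\le m}e^{-\lambda(j+1)}\Delta_{j+1}\le CL^{3/2}\Phi T.$$

*Dispersion cost.* Suppose that trial $j$ is the last one started, which requires $F_j$. By step 5, every earlier trial lasted fewer than $\Delta_j^{-2}$ pulls. If $a_j\ne f$, trial $j$ is no longer than one of those. So every candidate other than $f$ has fewer than $\Delta_j^{-2}$ pulls in Phase 2.

By (a), these candidates contribute at most $j\Delta_j^{-2}L^Cr_j^2=jL^CT\Delta_j$. Multiplying by (C.1) and summing over $j\le m$ gives $L^C\Phi T$.

Altogether $E[G+D]\le C\sqrt T+L^C\Phi T$, and Lemma 4 proves the upper bound in (5.1).

At $K=\lfloor T^{1/4}\rfloor$ we have $L^C\Phi=o(T^{-1/2})$. Monotonicity in $K$ and (B.1) give the last assertion of Theorem 1. ∎

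## D Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* Put $K_0=T^{1/4}e^{-\sqrt{\lambda L/2}}$, and let $K=\lfloor K_0L^k\rfloor$ for a fixed real $k$. Then $\ln M=L/6+O(\sqrt L)$, so $\lambda J=\frac13\sqrt{2\lambda L}+O(1)$. It follows that

$$\Phi=\Theta\big(T^{-1/2}L^{-2k/3}\big).$$

For a large positive $k$, Theorem 1 gives $V(K,T)\le C_0T^{-1/2}$. For a large negative $k$, it gives $\sqrt T\,V(K,T)\to\infty$. Monotonicity in $K$ completes the proof. ∎

*Proof of Proposition 3.* Let $N=\lceil1/(1-\rho)\rceil$ and $\Delta=T^{-1/3}$. Each arm belongs to a uniformly random class $k\in\{1,\dots,N\}$, and class $k$ has mean $\frac12+kh/N$. Under $\nu_k$, the arms are $P_{\mu,g}$ with $g=\Delta$ in class $k$ and $g=0$ in the other classes. These $N$ reservoirs have the same law of $\mu$ and the same law of $MV$. Their margin is $q_0$, because $1-1/N\ge\rho$.

Let $\nu_0$ have all gaps zero, and put $n=\lfloor T^{2/3}/(192N^2)\rfloor$. Stop the experiment when some class first has $n$ pulls, which happens by time $Nn\le T$. Under $\nu_0$, some class $k$ is first with probability at least $1/N$.

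By (A.1), the relative entropy between the stopped experiments under $\nu_0$ and $\nu_k$ is at most $96n\Delta^2\le1/(2N^2)$. By Pinsker's inequality, class $k$ receives at least $n$ pulls with $\nu_k$-probability at least $1/(2N)$.

On that event, either class $k$ receives at least $T/2$ pulls, and $G\ge\Delta T/2$, or the other classes receive at least $n$ pulls, and $D\ge nh^2/(2N^2)$. Thus $E_{\nu_k}[G+D]\ge cT^{2/3}$, and Lemma 4 completes the proof. ∎
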